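\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\epsilon}
\newcommand{\wh}{\widehat}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\score}{score}

\title{Sublinear Least-Squares Value Iteration via Action Pruning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a linear Markov decision process with $A$ actions, dimension $d$, horizon $H$ and $K$ episodes. The main theorem of Shrivastava, Song and Xu states that, after near-linear preprocessing, the regret bound of LSVI-UCB can be attained in time $O(HKd^2A^{\rho})$ per episode, with $\rho=1-1/K$. We give a short proof, with the better exponent $\rho=1-1/\sqrt K$. We keep one action from each cell of a grid in feature space and run ordinary LSVI-UCB. Either the grid has at most $e^{\sqrt K}$ cells, which gives the exponent, or $K$ is so small that every policy meets the regret bound. We also treat their companion theorem for LSVI with a generative model. We prove it under a promise that its original proof uses, and show that the promise cannot be dropped unless randomized SETH fails.
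\end{abstract}

\section{Introduction}

Reinforcement learning in a linear Markov decision process (MDP) admits regret bounds that do not depend on the number of actions. The running time is less favorable. Least-Squares Value Iteration (LSVI)~\cite{bb96} and its optimistic version LSVI-UCB~\cite{jywj20} scan all $A$ actions whenever they evaluate a state.

Shrivastava, Song and Xu~\cite{ssx21} proposed to replace the scan by locality sensitive hashing (LSH). Their argument for LSVI-UCB has five parts. It bounds the optimistic value by a matrix norm, lifts the features to dimension $d^2$, invokes near neighbor data structures~\cite{ar15,alrw17}, carries a multiplicative error through the regret analysis, and quantizes the queries to handle adaptivity. This raises a question.
\begin{center}
\emph{How much of this machinery does the theorem need?}
\end{center}

We show that all five parts can be removed. They are replaced by one lemma about rounding to a grid (Lemma~\ref{lem:grid}) and a choice between two cases (Section~\ref{sec:ucb_regret}). The only other ingredient is the usual analysis of ordinary LSVI-UCB, which we include in full. The external tools are the Hoeffding, Azuma and self-normalized inequalities.

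We prove all the regret, time and space bounds of the main theorem, in every parameter regime, with a different algorithm. Some change of algorithm is necessary, because the matrix norm update of~\cite{ssx21} can have linear regret (Section~\ref{sec:ucb_compare}). For the companion theorem on LSVI we do not prove the literal statement. We need either sufficiently many samples or a promise used by the original proof, and Section~\ref{sec:lsvi_compare} explains why.

\section{Related Work}

\paragraph{Sublinear Time in the Number of Actions}
The closest work is~\cite{ssx21}, whose conference version is~\cite{xss23}. Our numbering and comments refer to the 2021 arXiv version. Inner product search is used for bandits in~\cite{jbnw17,yrs21}.

\paragraph{Discretizing the Actions}
Grids are classical in near neighbor search~\cite{im98} and in coresets~\cite{ahv04}. Nets of actions or features appear in linear bandits~\cite{dhk07} and linear MDPs~\cite{lwz23}. Zhou and Mannor~\cite{zm25} bound the value lost by restricting the actions through the performance difference lemma~\cite{kl02}, and Lemma~\ref{lem:grid} is an argument of that kind. Our contribution is the observation that a grid, although exponential in $d$, already gives the exponent claimed for LSH.

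\paragraph{Hashing with One Table}
For the companion theorem we combine sign hashing~\cite{c02}, padding to unit length~\cite{ns15}, estimators that quantize only the data~\cite{dcl08,l19}, and the probing of many buckets in one table~\cite{p06,ljw07,lyz18}. The resulting order of exponent is known~\cite{alrw17}. We give a direct analysis.

\section{Background}

\subsection{Reinforcement Learning}

An episodic MDP has a set $\cS$ of $S$ states, a set $\cA$ of $A$ actions, transitions $\P_h$ and rewards $r_h\in[0,1]$ for $h\in[H]$.\footnote{This includes the reward range $[0.55,1]$ of~\cite{ssx21}. For LSVI, $\cS$ and $\cA$ are the core sets of~\cite{ssx21}, whose algorithm defines values only at core states.} Write $[\P_hV](s,a)=\sum_{s'}\P_h(s'|s,a)V(s')$. A policy $\pi$ has values
\[
Q_h^\pi=r_h+\P_hV_{h+1}^\pi,\qquad V_h^\pi(s)=Q_h^\pi(s,\pi_h(s)),\qquad V^\pi_{H+1}=0.
\]
A star denotes an optimal policy and its values.

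\begin{definition}[Linear MDP~\cite{jywj20}]
There are known features $\phi(s,a)\in\R^d$ with $\|\phi(s,a)\|_2\le1$ such that $r_h(s,a)=\ip{\phi(s,a),\theta_h}$ and $\P_h(s'|s,a)=\ip{\phi(s,a),\mu_h(s')}$. Here $\|\theta_h\|_2\le\sqrt d$, and $\mu_h$ has total mass at most $\sqrt d$ in the usual sense: $\|\sum_{s'}f(s')\mu_h(s')\|_2\le\sqrt d\,\|f\|_\infty$ for all $f$.
\end{definition}

Thus for each $h$ and each $V:\cS\to[0,H]$ there is a vector $u$ with
\begin{equation}\label{eq:linear}
r_h+\P_hV=\ip{\phi,u},\qquad \|u\|_2\le 2H\sqrt d.
\end{equation}

In the \emph{online} setting, episode $k$ starts at an arbitrary state $s_1^k$ and the agent plays a policy $\pi_k$. The regret is $\sum_{k=1}^K(V_1^*-V_1^{\pi_k})(s_1^k)$.

In the \emph{generative} setting, we are given a span matrix $\Phi$ with $M\le d$ linearly independent columns $\phi(s_j,a_j)$. Every feature has the form $\phi(s,a)=\Phi x$ with $\|x\|_1\le L$. At each step we observe the reward of each $(s_j,a_j)$ and $n$ independent next states. The regret of the output policy $\wh\pi$ from a given initial state $s_1$ is $(V_1^*-V_1^{\wh\pi})(s_1)$.

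\subsection{Maximum Inner Product Search}

Given a query $w$ and a state $s$, the search problem is to find an action that nearly maximizes $\ip{w,\phi(s,a)}$. The data structure of~\cite{ssx21} rescales $w$ into the unit ball and reports failure unless the largest inner product reaches a threshold $\tau\ge1/2$. It therefore needs the promise
\begin{equation}\label{eq:promise}
\max_{a\in\cA}\ip{w,\phi(s,a)}\ge\|w\|_2/2 .
\end{equation}
Our proof of the main theorem does not use it.

\section{Our Results}

Table~\ref{tab:main} compares the bounds in the online setting. We state the generative result first and the main theorem second. All of our preprocessing sees only the features.

\begin{table}[h]
\centering
\begin{tabular}{|l|l|l|l|}\hline
 & {\bf Preprocessing} & {\bf Regret} & {\bf Time per episode}\\\hline
LSVI-UCB~\cite{jywj20} & $0$ & $\sqrt{d^3H^4K\iota^2}$ & $HKd^2A$\\\hline
\cite[Theorem 4.3]{ssx21} & $SA^{1+o(1)}+Sd^2A$ & $\sqrt{d^3H^4K\iota^2}$ & $HKd^2A^{1-1/K}$\\\hline
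Theorem~\ref{thm:main} & $SdA\log A$ & $\sqrt{d^3H^4K\iota^2}$ & $HKd^2A^{1-1/\sqrt K}$\\\hline
\end{tabular}
\caption{Bounds up to constants, with $\iota=\log(2dHK/p)$. In~\cite{ssx21}, $K>S$ is assumed and the preprocessing cost is written with $K$ in place of $S$.}
\label{tab:main}
\end{table}

\subsection{Sublinear LSVI}

As in~\cite{ssx21}, the value iteration complexity here is the time spent choosing actions in the backward pass. The regressions take a further $O(H(d^2+Mn))$ time once the pseudoinverse $\Phi^\dagger$ is known.

\begin{theorem}[Companion result, compare {\cite[Theorem 4.1]{ssx21}}]\label{thm:lsvi}
Fix $p\in(0,1)$. Let $\iota=\log(2dH/p)$ and $\eps=L\sqrt{\iota/n}$, and suppose $\eps\le1/H$. Algorithm~\ref{alg:lsvi} has two implementations with preprocessing time $O(SdA^{1+o(1)})$, space $O(SA^{1+o(1)}+SdA)$ and value iteration complexity $O(HSdA^\rho)$. Each regret bound below holds with probability at least $1-p$.
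\begin{enumerate}
\item The first has $\rho=1-1/(d\log(3\lceil d/\eps\rceil))$ and regret at most $4\eps H^2$.
\item The second has $\rho=1-\eps^2/2$ and regret at most $2\eps H^2+16\eps H\max_h\|\wh w_h\|_2$. This is $O(\eps H^2)$ when the queries $\wh w_h$ satisfy Eq.~\eqref{eq:promise}.
\end{enumerate}
\end{theorem}

If $\eps>1/H$, every policy has regret at most $\eps H^2$. Part 1 gives $\rho\le1-\eps^2$ with no promise once $n\ge L^2\iota d\log(3\lceil d/\eps\rceil)$. The preprocessing time is that of the detailed statement in~\cite[Table 3]{ssx21}. We do not treat the LSVI variant with $A^{1+\rho}$ space.

\subsection{Sublinear LSVI with UCB}

\begin{theorem}[Main result, compare {\cite[Theorem 4.3]{ssx21}}]\label{thm:main}
Let $p\in(0,1)$ and $\iota=\log(2dHK/p)$, and let $C_\beta\ge100$ be a constant. On every linear MDP, Algorithm~\ref{alg:ucb} has regret $O(C_\beta\sqrt{d^3H^4K\iota^2})$ with probability at least $1-p$. Its preprocessing is deterministic and takes $O(SdA\log A)$ time and $O(SdA)$ space. Each episode takes $O(HKd^2A^\rho)$ time, where $\rho=1-1/\sqrt K$.
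\end{theorem}

Since $dA\log A\le d^2A+A\log^2A$, these bounds imply those of~\cite[Theorem 4.3]{ssx21}. They also imply the variant stated there with $\rho=1-1/\sqrt K$ and preprocessing proportional to $A^{1+\rho}$. Section~\ref{sec:extend} covers the extensions of LSVI-UCB.

\section{Our Techniques}

Two questions drive the proof of Theorem~\ref{thm:main}.
\begin{itemize}
\item How do we keep approximation errors out of the regret analysis?
\item Why is a grid of exponential size small enough?
\end{itemize}

\subsection{Prune Before Learning}

We discard actions once, before the first episode, and then maximize exactly over those that remain. The learner faces an exact linear MDP, so it does not matter that its queries are nonlinear and adaptive. The cost of pruning is measured by the single linear function $Q_h^*$. A grid of side $1/(dK)$ costs at most $2H^2$ over all episodes.

\subsection{Compare the Grid with the Exponent}

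This grid has at most $(3dK)^d$ relevant cells. If $d\log(3dK)\le\sqrt K$, the number of actions kept at a state is at most
\[
\min\{A,e^{\sqrt K}\}\le e\,A^{1-1/\sqrt K}.
\]
Otherwise $\sqrt K\le2d\iota$, and the trivial regret bound $HK$ is already good enough.

\section{Future Directions}

The factor $A^{1/\sqrt K}$ saved here, and in the faster variant of~\cite{ssx21}, is large only when $\log A\gg\sqrt K$. A polynomial saving when $A$ is polynomial in $d$ and $K$ would need other ideas.

\paragraph{Roadmap.} Section~\ref{sec:prelim} lists our tools and Section~\ref{sec:ds} builds the data structures. Section~\ref{sec:lsvi} proves Theorem~\ref{thm:lsvi}. Section~\ref{sec:ucb} proves Theorem~\ref{thm:main} and can be read directly after Section~\ref{sec:grid}.

\appendix

\section{Preliminaries}\label{sec:prelim}

Logarithms are natural, $A\ge2$, and $\|x\|_\Lambda=(x^\top\Lambda x)^{1/2}$. We write $\clip_t$ for projection onto $[0,t]$. Arithmetic, rounding and Gaussian sampling have unit cost.

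\begin{lemma}[Self-normalized bound {\cite[Theorem 1]{aps11}}]\label{lem:self}
Let $\xi_i$ be martingale differences with $|\xi_i|\le H$, let $x_i\in\R^d$ be predictable for the same filtration, and let $\Lambda_k=I+\sum_{i<k}x_ix_i^\top$. With probability at least $1-\delta$, for all $k$,
\[
\Big\|\sum_{i<k}\xi_ix_i\Big\|_{\Lambda_k^{-1}}^2\le H^2\big(\log\det\Lambda_k+2\log(1/\delta)\big).
\]
\end{lemma}

\section{Data Structures}\label{sec:ds}

Section~\ref{sec:grid} describes the grid. Section~\ref{sec:sign} describes a hash table used only in Part 2 of Theorem~\ref{thm:lsvi}.

\subsection{One Action per Grid Cell}\label{sec:grid}

Let $J$ be a positive integer. At state $s$, give action $a$ the key $\lfloor J\phi(s,a)\rfloor\in\mathbb Z^d$. Let $\cA_s$ contain one action for each key that occurs. Sorting the keys finds all these sets in $O(SdA\log A)$ time and $O(SdA)$ space.

\begin{lemma}[Pruning]\label{lem:grid}
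If $0\le\gamma\le1/(d\log(3J))$, then $|\cA_s|\le eA^{1-\gamma}$ for all $s$. Moreover, some policy $\pi$ with $\pi_h(s)\in\cA_s$ for all $h,s$ satisfies $V_1^*-V_1^\pi\le2dH^2/J$ at every state.
\end{lemma}

\begin{proof}
Keys lie in $\{-J,\dots,J\}^d$, so
\[
|\cA_s|\le\min\{A,(3J)^d\}\le A^{1-\gamma}(3J)^{d\gamma}\le eA^{1-\gamma}.
\]
Let $\pi_h(s)$ be the kept action with the same key as $\pi_h^*(s)$. Their features are within distance $\sqrt d/J$. By Eq.~\eqref{eq:linear} with $V=V_{h+1}^*$, their $Q_h^*$ values differ by at most $2dH/J$. Hence
\[
(V_h^*-V_h^\pi)(s)\le 2dH/J+[\P_h(V_{h+1}^*-V_{h+1}^\pi)](s,\pi_h(s)),
\]
and backward induction on $h$ finishes the proof.
\end{proof}

\subsection{One Table of Signs}\label{sec:sign}

\begin{lemma}\label{lem:sign}
Let $y_1,\dots,y_A$ lie in the unit ball of $\R^d$. Let $b=\lfloor\frac12\log A\rfloor$, and let $\eps\in(0,1]$ satisfy $\eps^2b\ge1$. There is a randomized table, built in $O(dA\log A)$ time and $O(A+db)$ extra space, that answers a query $w$ with an index $\wh a$ in $O(dA^{1-\eps^2/2})$ time. For each fixed unit vector $w$, the loss $\ell=\max_a\ip{w,y_a}-\ip{w,y_{\wh a}}$ satisfies
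$\E[e^{\eps b\ell}]\le e^{15\eps^2b}$.
\end{lemma}

\begin{proof}
Append a coordinate to make each $y_a$ a unit vector, and append $0$ to $w$. Draw independent standard Gaussian vectors $g_1,\dots,g_b$, and store $a$ in the bucket $(\sign\ip{g_i,y_a})_{i\le b}$. Let $G\sim N(0,1)$ and $\kappa=1/\E|G|$, so $\kappa^2<1.6$. Define
\[
\score(a)=\frac\kappa b\sum_{i=1}^b\sign(\ip{g_i,y_a})\,\ip{g_i,w}.
\]
The score depends only on the bucket, so we can sort the buckets by score in time $O(db+b2^b)=O(d\sqrt A)$. We inspect the $m=\lceil Ae^{-\eps^2b}\rceil=O(A^{1-\eps^2/2})$ indices of highest score, and return the one with the largest true inner product.

Splitting $w$ into parts parallel and orthogonal to $y_a$ gives $\E[\score(a)]=\ip{w,y_a}$. Fix a maximizer $a^*$ and put
\[
Z_a=\score(a)-\score(a^*)+\ip{w,y_{a^*}-y_a}.
\]
This is an average of $b$ independent copies of $X-\E X$, where $|X|\le2\kappa|\ip{g_1,w}|$. With $X'$ an independent copy of $X$,
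\[
\E e^{\eps(X-\E X)}\le\E\cosh(\eps(X-X'))\le\E\cosh(2\eps X)\le\E\cosh(4\kappa\eps G)\le e^{13\eps^2},
\]
where the first step uses Jensen's inequality and symmetry, and the second uses convexity of $\cosh$. Thus $\E e^{\eps bZ_a}\le e^{13\eps^2b}$.

If $\ell>0$, then $a^*$ was not inspected. Each inspected $a$ then has $\score(a)\ge\score(a^*)$, and so $Z_a\ge\ell$. Therefore
\[
\E e^{\eps b\ell}\le1+\frac1m\sum_{a=1}^A\E e^{\eps bZ_a}\le1+e^{14\eps^2b}\le e^{15\eps^2b}.\qedhere
\]
\end{proof}

\section{Sublinear LSVI}\label{sec:lsvi}

This section proves Theorem~\ref{thm:lsvi}, and then shows that some hypothesis is needed.

\subsection{Algorithm}

\begin{algorithm}[H]
\caption{LSVI with approximate search}\label{alg:lsvi}
\begin{algorithmic}[1]
\State For all $h,j$, sample $s'_{hj1},\dots,s'_{hjn}$ from $\P_h(\cdot|s_j,a_j)$. Set $\wh V_{H+1}=0$.
\For{$h=H,\dots,1$}
\State $z_h(j)\gets r_h(s_j,a_j)+\frac1n\sum_{l}\wh V_{h+1}(s'_{hjl})$ for $j\in[M]$, and $\wh w_h\gets(\Phi^\dagger)^\top z_h$
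\State For each $s$, let $\wh\pi_h(s)$ be the data structure's answer to the query $\wh w_h$
\State For each $s$, $\wh V_h(s)\gets\clip_{H-h+1}\ip{\wh w_h,\phi(s,\wh\pi_h(s))}$
\EndFor
\State \Return $\wh\pi$
\end{algorithmic}
\end{algorithm}

\subsection{Value Difference}

\begin{lemma}\label{lem:value}
With probability at least $1-p/2$, for all $h,s,a$,
\begin{equation}\label{eq:fit}
\big|\ip{\wh w_h,\phi(s,a)}-[r_h+\P_h\wh V_{h+1}](s,a)\big|\le\eps H.
\end{equation}
On this event, for every policy $\pi$, with $\Delta_h(s)=\max\{0,\ip{\wh w_h,\phi(s,\pi_h(s))-\phi(s,\wh\pi_h(s))}\}$,
\[
V_1^\pi(s_1)-\eps H^2-\E_\pi\Big[\sum_{h}\Delta_h(s_h)\Big]\le\wh V_1(s_1)\le V_1^{\wh\pi}(s_1)+\eps H^2 .
\]
\end{lemma}

\begin{proof}
The function $\wh V_{h+1}$ is independent of the samples of step $h$. By Hoeffding's inequality, $z_h(j)$ is within $H\sqrt{\iota/n}$ of $[r_h+\P_h\wh V_{h+1}](s_j,a_j)$ for all $h,j$, except with probability $2dHe^{-2\iota}\le p/2$. If $\phi(s,a)=\Phi x$, then $\ip{\wh w_h,\phi(s,a)}=\ip{z_h,x}$. So Eq.~\eqref{eq:fit} follows from Eq.~\eqref{eq:linear} and $\|x\|_1\le L$.

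Since $r_h+\P_h\wh V_{h+1}$ takes values in $[0,H-h+1]$, clipping preserves the resulting inequalities
\[
[r_h+\P_h\wh V_{h+1}](s,\pi_h(s))-\eps H-\Delta_h(s)\le\wh V_h(s)\le[r_h+\P_h\wh V_{h+1}](s,\wh\pi_h(s))+\eps H.
\]
Unroll the left inequality along $\pi$ and the right one along $\wh\pi$.
\end{proof}

\subsection{Regret and Running Time Analysis}

\begin{proof}[Proof of Theorem~\ref{thm:lsvi}]
{\bf Part 1.} Prune with $J=\lceil d/\eps\rceil$ and answer queries by scanning $\cA_s$. The policy of Lemma~\ref{lem:grid} loses at most $2\eps H^2$ and has $\Delta_h=0$. Lemma~\ref{lem:value} gives the regret and Lemma~\ref{lem:grid} gives the time.

{\bf Part 2.} Let $b=\lfloor\frac12\log A\rfloor$. If $\eps^2b<1$, then $A\le e^2A^\rho$, so we scan all actions and apply Lemma~\ref{lem:value} with $\pi=\pi^*$ and $\Delta_h=0$.

Otherwise $H\le1/\eps\le\sqrt{\log A}$. For each pair $(h,s)$, build $R=\lceil\log(2/p)\rceil$ independent tables from Lemma~\ref{lem:sign}, and use the best of their answers. As $p$ is fixed, $R=O(1)$ and $HR=A^{o(1)}$, which gives the time and space bounds.

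Take $\pi=\pi^*$ and $\ell_h(s)=\Delta_h(s)/\|\wh w_h\|_2$, with $0/0=0$. The query $\wh w_h$ is independent of the tables of step $h$. Given $\wh w_h$, the loss $\ell_h(s)$ is at most the average of $R$ independent losses. Hence $\E e^{\eps bR\ell_h(s)}\le e^{15\eps^2bR}$.

The quantity $\bar\ell=\frac1H\E_{\pi^*}[\sum_h\ell_h(s_h)]$ is a convex combination of the $\ell_h(s)$ with deterministic weights. By Jensen's inequality it obeys the same bound. Markov's inequality then gives $\Pr[\bar\ell>16\eps]\le e^{-\eps^2bR}\le p/2$, and Lemma~\ref{lem:value} gives the regret. Finally, Eq.~\eqref{eq:promise} and Eq.~\eqref{eq:fit} imply $\|\wh w_h\|_2\le2(H+\eps H)\le4H$.
\end{proof}

The same argument bounds $V_1^*(s_1)-\wh V_1(s_1)$, which is the quantity estimated in~\cite{ssx21}.

\subsection{Comparison}\label{sec:lsvi_compare}

In~\cite{ssx21}, the threshold $\tau\ge1/2$ is inferred from a shift of the rewards. The shift bounds the inner product before rescaling, so it does not imply Eq.~\eqref{eq:promise}. Assuming the Strong Exponential Time Hypothesis (SETH) for randomized algorithms, no data structure built from the features alone can close this gap.

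We use the following result~\cite[Theorem 1.3]{arw17}. Let $\mathcal B,\mathcal T$ be families of $N$ subsets of $[d]$, with $d=N^{o(1)}$ and all $B\in\mathcal B$ of size $t$. Under SETH, no $N^{2-\Omega(1)}$ time algorithm distinguishes the case that some $B\in\mathcal B$ lies in some $T\in\mathcal T$ from the case that $|B\cap T|\le t/2$ for all pairs.

Take $H=1$ and give the initial state the $A=N$ features $\mathbf 1_B/t$. Give a second state the standard basis as features, so that $\Phi=I$ and $L=1$. For each $T$, let $\theta=0.55\cdot\mathbf 1+0.45\cdot\mathbf 1_T$. Action $B$ earns $1$ if $B\subseteq T$, and at most $0.775$ if $|B\cap T|\le t/2$. For $n$ a large constant multiple of $\iota$, the unrestricted statement would give regret below $0.2$ with a constant $\rho<1$. One preprocessing and one run for each $T$ would then distinguish the two cases in time $N^{1+\rho+o(1)}$.

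\section{Sublinear LSVI with UCB}\label{sec:ucb}

Section~\ref{sec:ucb_alg} gives the algorithm, and Section~\ref{sec:baseline} recalls the analysis of ordinary LSVI-UCB. Section~\ref{sec:ucb_regret} proves Theorem~\ref{thm:main}. Throughout, $\iota=\log(2dHK/p)\ge\log2$, $\beta=C_\beta dH\sqrt\iota$ and $\phi_h^i=\phi(s_h^i,a_h^i)$.

\subsection{Algorithm}\label{sec:ucb_alg}

\begin{algorithm}[H]
\caption{LSVI-UCB on pruned actions}\label{alg:ucb}
\begin{algorithmic}[1]
\State If $\sqrt K\ge d\log(3dK)$, build the sets $\cA_s$ of Section~\ref{sec:grid} with $J=dK$.
\State Otherwise let each $\cA_s$ consist of one arbitrary action.
\For{$k=1,\dots,K$}
\For{$h=H,\dots,1$} \Comment{$V_{H+1}^k=0$}
\State $\Lambda_h^k\gets I+\sum_{i<k}\phi_h^i(\phi_h^i)^\top$
\State $w_h^k\gets(\Lambda_h^k)^{-1}\sum_{i<k}\phi_h^i\big(r_h(s_h^i,a_h^i)+V_{h+1}^k(s_{h+1}^i)\big)$
\State Define $Q_h^k=\clip_H\big(\ip{w_h^k,\phi}+\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\big)$ \Comment{evaluated only when needed}
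\State Define $V_h^k(s)=\max_{a\in\cA_s}Q_h^k(s,a)$
\EndFor
\State Play the policy $\pi_k$ that maximizes $Q_h^k(s,\cdot)$ over $\cA_s$, and record $(s_h^k,a_h^k)_h$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Ordinary LSVI-UCB}\label{sec:baseline}

The next lemma and its proof are due to Jin, Yang, Wang and Jordan~\cite[Theorem 3.1]{jywj20}. A reader who knows that theorem may skip the proof, in which the grid plays no role.

\begin{lemma}\label{lem:ucb}
Fix any nonempty sets $\cA_s$ and any policy $\pi$ with $\pi_h(s)\in\cA_s$. With probability at least $1-p$, the main loop of Algorithm~\ref{alg:ucb} satisfies
\[
\sum_{k=1}^K(V_1^\pi-V_1^{\pi_k})(s_1^k)=O\big(C_\beta\sqrt{d^3H^4K\iota^2}\big).
\]
\end{lemma}

\begin{proof}
We use twice that $\log\det\Lambda_h^k\le d\log(1+K)\le d\iota$ for $k\le K+1$.

{\bf Concentration.} Each $V_h^k$ has the form $s\mapsto\max_{a\in\cA_s}\clip_H(\ip{w,\phi(s,a)}+\|B\phi(s,a)\|_2)$, where the entries of $w$ and $B$ have size at most $U=\max\{2HK,\beta\}$. Round these entries toward zero to multiples of $1/(2dK)$. This moves the function by at most $1/K$. Each rounded entry has at most $1+4dKU\le C_\beta e^{3\iota}$ possible values. So the rounded functions lie in a fixed family $\mathcal N$ with $\log|\mathcal N|\le2d^2(3\iota+\log C_\beta)$.

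Write $\xi_h^i(V)=V(s_{h+1}^i)-[\P_hV](s_h^i,a_h^i)$. Apply Lemma~\ref{lem:self} with $\delta=p/(2H|\mathcal N|)$. With probability at least $1-p/2$, for all $h,k$ and $V\in\mathcal N$,
\[
\Big\|\sum_{i<k}\xi_h^i(V)\phi_h^i\Big\|_{(\Lambda_h^k)^{-1}}\le dH\sqrt{15\iota+4\log C_\beta}\le\beta/2.
\]
For $V=V_{h+1}^k$, rounding adds at most $2$ to this bound. With $u$ from Eq.~\eqref{eq:linear} for this $V$, we have $w_h^k-u=(\Lambda_h^k)^{-1}(\sum_{i<k}\xi_h^i(V)\phi_h^i-u)$. Since $2+2H\sqrt d\le\beta/2$, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:conf}
\big|\ip{w_h^k,\phi}-(r_h+\P_hV_{h+1}^k)\big|\le\beta\|\phi\|_{(\Lambda_h^k)^{-1}}\quad\text{at every }(s,a).
\end{equation}

{\bf Optimism.} If $V_{h+1}^k\ge V_{h+1}^\pi$, then Eq.~\eqref{eq:conf} gives $Q_h^k\ge Q_h^\pi$, and hence $V_h^k\ge V_h^\pi$. By induction, $V_1^k\ge V_1^\pi$.

{\bf Summation.} Let $D_h^k=(V_h^k-V_h^{\pi_k})(s_h^k)$ and $x_h^k=\|\phi_h^k\|_{(\Lambda_h^k)^{-1}}\le1$. Eq.~\eqref{eq:conf} gives
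\[
D_h^k\le D_{h+1}^k+\zeta_h^k+2\beta x_h^k,\qquad \zeta_h^k=-\xi_h^k(V_{h+1}^k-V_{h+1}^{\pi_k}).
\]
The $\zeta_h^k$ are martingale differences bounded by $2H$. By Azuma's inequality their sum is at most $\sqrt{8H^3K\iota}$, except with probability $p/2$. Also $\det\Lambda_h^{k+1}=(1+(x_h^k)^2)\det\Lambda_h^k$, and $t\le2\log(1+t)$ on $[0,1]$, so $\sum_k(x_h^k)^2\le2d\iota$. Therefore
\[
\sum_k(V_1^\pi-V_1^{\pi_k})(s_1^k)\le\sum_kD_1^k\le\sqrt{8H^3K\iota}+2\beta H\sqrt{2dK\iota},
\]
where the first step is optimism and the second unrolls the recursion and uses Cauchy--Schwarz.
\end{proof}

\subsection{Regret and Running Time Analysis}\label{sec:ucb_regret}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
{\bf Case 1: $\sqrt K\ge d\log(3dK)$.} Apply Lemma~\ref{lem:grid} with $J=dK$ and $\gamma=1/\sqrt K$. It gives $|\cA_s|\le eA^\rho$, and a policy $\pi$ on the kept actions with $V_1^*-V_1^\pi\le2H^2/K$. By Lemma~\ref{lem:ucb}, with probability at least $1-p$ the regret is at most
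\[
2H^2+\sum_k(V_1^\pi-V_1^{\pi_k})(s_1^k)=O\big(C_\beta\sqrt{d^3H^4K\iota^2}\big).
\]

{\bf Case 2: $\sqrt K<d\log(3dK)$.} Here $|\cA_s|=1$. Since $\log(3dK)\le2\iota$, the regret is at most
\[
HK\le2dH\iota\sqrt K\le2\sqrt{d^3H^4K\iota^2}.
\]

In both cases, each step of an episode maximizes over $\cA_s$ at no more than $K$ states, at a cost of $O(d^2)$ per action. A rank-one update maintains $(\Lambda_h^k)^{-1}$ in $O(d^2)$ time, and forming $w_h^k$ takes a further $O(Kd+d^2)$. An episode therefore takes $O(HKd^2A^\rho)$ time. The preprocessing is the sort in Section~\ref{sec:grid}.
\end{proof}

\subsection{Comparison}\label{sec:ucb_compare}

Algorithm 4 of~\cite{ssx21} ranks actions by $(2\ip{w,\phi}^2+2\beta^2\|\phi\|^2_{\Lambda^{-1}})^{1/2}$ and uses this score, capped at $H$, as the value. The factor $\sqrt2$ does not vanish as data accumulates, so later rewards are overweighted.

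For example, take $H=2$, deterministic transitions and one-hot features in $\R^4$. The first action earns $1$ and then $0.55$. The second earns $0.55$ and then $0.95$, so it is worse by $0.05$. A feature seen $N$ times, with regression target $x\le3$, has score
\[
\sqrt2\Big(\frac{x^2N^2}{(N+1)^2}+\frac{\beta^2}{N+1}\Big)^{1/2}\in\Big[\sqrt2\,x,\ \sqrt2\Big(x+\frac\beta{\sqrt{N+1}}\Big)\Big],
\]
where the lower bound uses $\beta^2\ge2x^2$. The second action therefore always scores at least $\sqrt2(0.55+0.95\sqrt2)>1.89\sqrt2$. After $N$ plays, the first scores at most $\sqrt2(1.78+3\beta/\sqrt{N+1})$. With any approximation factor $c\ge0.98$, the first action is played only $O(\beta^2)$ times, and the regret is $\Omega(K)$. Algorithm~\ref{alg:ucb} avoids this by keeping the original optimistic value.

\section{Extension to Other Algorithms}\label{sec:extend}

\begin{corollary}
Suppose an algorithm for linear MDPs has regret $O(\sqrt{d^3H^4K\iota^2})$ with probability at least $1-p$, and takes $O(HKd^2A)$ time per episode. After the preprocessing of Theorem~\ref{thm:main}, it attains the same regret bound in $O(HKd^2A^{1-1/\sqrt K})$ time per episode.
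\end{corollary}

\begin{proof}
Pad the sets $\cA_s$ by repetition to a common size, at most $eA^{1-1/\sqrt K}$. They define a linear MDP with the same $\theta_h$ and $\mu_h$. Run the algorithm on it, and use its guarantee in place of Lemma~\ref{lem:ucb} in Section~\ref{sec:ucb_regret}.
\end{proof}

This reduction applies to both extensions in~\cite[Corollary 4.4]{ssx21}. The algorithm of~\cite[Theorem 1]{gxdy21} has the above regret with $O(dH\log K)$ policy switches, and keeps both bounds. The sets $\cA_s$ do not depend on the rewards, so the reward-free algorithm of~\cite{wdys20} can also be run on them. The grid then adds at most $2H^2/K$ to its suboptimality for every linear reward.

\end{document}
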